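\documentclass[twoside,11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\bb}{\mathbf{b}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\AM}{\mathcal{A}}
\newcommand{\RB}{\mathbb{R}}

\title{The Oracle Property of Bernstein Penalties:\\ A Proof by One Projection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In this paper we give a short proof of Z.~Zhang's oracle theorem for least squares with a Bernstein penalty. We take a small disc in the true model, centered at the oracle least squares estimator, and show that projection onto this disc strictly lowers the objective at every point outside it. Selection consistency and asymptotic normality of all global minimizers follow together. The proof uses no preliminary consistency or rate of convergence, no optimality equations and no epi-convergence. It applies to any sequence of concave penalties satisfying two growth conditions, and we show that these conditions are necessary.
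\end{abstract}

\section{Introduction}

Penalized least squares can select variables and estimate their coefficients in the same operation, the lasso of \citet{Tib96} being the best known example. \citet{FL01} asked that such a procedure have the \emph{oracle property}: it should find the true model with probability tending to one, and it should estimate the nonzero coefficients as efficiently as if that model were given.

\citet{ZZ13} built a class of nonconvex penalties from Bernstein functions \citep[see also][]{ZZ15}. The class contains the logarithmic, exponential, linear-fractional and kinetic energy plus penalties. The main statistical result of that paper, the first theorem of its Section~4, states that these penalties have the oracle property. This is the theorem we reprove.

The original proof follows \citet{ADL13}, in the manner of \citet{KF00} and \citet{Zou06}. It computes the pointwise limit of a rescaled objective, passes to the minimizers by epi-convergence, and then obtains exact zeros from the Karush--Kuhn--Tucker (KKT) conditions. Since the objective is nonconvex, the passage to the minimizers also requires their tightness, which is not verified there.

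Two other routes to oracle theorems are known. The first has three stages: a rate of convergence, then sparsity, then normality from the stationarity equations. \citet{FL01} used it for a local minimizer, and \citet{HHM08} used it for the global minimizer with the bridge penalty. The second route shows that the estimator \emph{equals} the oracle least squares estimator \citep{KCO08,CHZ10,Yuz26}. It needs a penalty with a flat tail, whereas a Bernstein penalty is strictly increasing. Global minimizers have also been studied by \citet{ZhZh12} in high dimensions, and by \citet{GGG26} for an adaptively weighted logarithmic penalty. Several of these works allow the dimension to grow. Here it is fixed, as it is in Zhang's theorem.

Our proof keeps the oracle estimator of the second route as a reference point, but thickens it to a disc of radius $\delta/\sqrt n$ in the true model. We compare an arbitrary vector with its nearest point in the disc. One inequality, valid on all of $\RB^p$, shows that the nearest point is better. Hence the minimizers lie in the disc, and both conclusions can be read off from that fact. The tools are the expansion of a square and the chord and tangent bounds for a concave function. The central limit theorem is needed only for ordinary least squares.

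The ingredients have precedents. Setting the inactive coordinates to zero is the comparison used for sparsity by \citet{FL01} and \citet{HHM08}, once a rate is known. Moving radially to a small sphere is a standard device for convex objectives \citep{HP93}. Comparing a point with a nearest point of a set is the idea of exact penalization \citep{Cla83}. Our contribution is the observation that the two moves can be made simultaneously, from any starting point and without convexity, so that no other stage is needed. We know of no earlier proof of this form.

Section~\ref{sec:pen} describes the model and the penalties. Section~\ref{sec:asy} states the results, and Section~\ref{sec:con} concludes. The proofs are in the appendices; Appendices~\ref{app:lem}--\ref{app:main} contain the whole proof of the oracle theorem.

\section{Penalization via Concave and Bernstein Functions}
\label{sec:pen}

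Let $p$ be fixed, let $\bx_1,\bx_2,\ldots\in\RB^p$ be deterministic inputs, and put $\bX=[\bx_1,\ldots,\bx_n]^T$ and $\by=(y_1,\ldots,y_n)^T$. We work under the two assumptions of \citet{ZZ13}:
\begin{enumerate}
\item[(i)] $y_i=\bx_i^T\bb^*+\epsilon_i$, with i.i.d.\ errors of mean $0$ and variance $\sigma^2$;
\item[(ii)] $\bC_n\triangleq\bX^T\bX/n$ converges to a positive definite matrix $\bC$.
\end{enumerate}
Number the coordinates so that the active set is $\AM=\{j:b_j^*\ne0\}=\{1,\ldots,r\}$, where $r<p$. For $\bu\in\RB^p$, we write $\bu_1$ and $\bu_2$ for the blocks indexed by $\AM$ and by its complement, and $\|\bu\|$ for the Euclidean norm. The leading $r\times r$ blocks of $\bC$ and $\bC_n$ are $\bC_{11}$ and $\bC_{n,11}$. By (ii), there are constants $0<\kappa\le K$ such that the eigenvalues of $\bC_n$ lie in $[\kappa,K]$ for all large $n$. We consider only such $n$.

A \emph{concave penalty} is a nondecreasing concave function $P$ on $[0,\infty)$ with $P(0)=0$. We denote its right derivative by $P'$. Given concave penalties $P_n$, the estimator $\tilde\bb_n$ is any measurable choice of a global minimizer of
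\[
F_n(\bb)\triangleq\|\by-\bX\bb\|^2+\sum_{j=1}^pP_n(|b_j|).
\]
Minimizers exist because $F_n$ is lower semicontinuous and coercive. Let $\tilde\AM_n$ be the support of $\tilde\bb_n$, and let $\tilde\bb_{n1}$ be its block indexed by $\AM$. The \emph{oracle estimator} $\bb^o$ minimizes $\|\by-\bX\bb\|^2$ subject to $\bb_2=\zero$.

A \emph{Bernstein function} is a smooth function $\Phi\ge0$ on $(0,\infty)$ with $(-1)^{k-1}\Phi^{(k)}\ge0$ for all $k\ge1$ \citep{SSV10}. Values at $0$ are right limits. If $\Phi(0)=0$ and $\Phi'(0)=1$, then $\Phi$ is a concave penalty that is positive on $(0,\infty)$. The \emph{Bernstein penalty} with parameters $\eta_n,\alpha_n>0$ is
\begin{equation}\label{eq:bern}
P_n(t)=\eta_n\frac{\Phi(\alpha_nt)}{\Phi(\alpha_n)}.
\end{equation}

\section{Asymptotic Properties}
\label{sec:asy}

\subsection{The Oracle Property}

\begin{theorem}[\citealp{ZZ13}]\label{thm:main}
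Let $\Phi$ be a Bernstein function with $\Phi(0)=0$ and $\Phi'(0)=1$. Suppose that $\Phi'(s)/s^{\gamma-1}\to c_0\in[0,\infty)$ as $s\to\infty$ for some $\gamma\in[0,1)$, with $c_0>0$ if $\gamma>0$. Let $\eta_n/n^{\gamma_1/2}\to c_1$ and $\alpha_n/n^{\gamma_2/2}\to c_2$, where $c_1,c_2\in(0,\infty)$ and
\[
\gamma_1,\gamma_2\in(0,1],\qquad \gamma_1<1\ \text{ if }\gamma>0,\qquad \gamma_1+\gamma_2>1+\gamma\gamma_2.
\]
Then the estimator with penalty \eqref{eq:bern} satisfies
\begin{enumerate}
\item[\emph{(1)}] $\Pr(\tilde\AM_n=\AM)\to1$;
\item[\emph{(2)}] $\sqrt n(\tilde\bb_{n1}-\bb_1^*)\overset{d}{\longrightarrow}N(\zero,\sigma^2\bC_{11}^{-1})$.
\end{enumerate}
\end{theorem}

The hypotheses serve only to guarantee the following two conditions:
\begin{enumerate}
\item[(C1)] $P_n(1/\sqrt n)\to\infty$;
\item[(C2)] $P_n(a)=o(n)$ and $P_n'(a)=o(\sqrt n)$ for every fixed $a>0$.
\end{enumerate}
The first makes a coefficient at the noise level expensive. The second limits the height and the slope of the penalty at the signal level. For $\delta>0$, define the disc
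\[
D_n(\delta)\triangleq\big\{\bb\in\RB^p:\ \bb_2=\zero,\ \sqrt n\,\|\bb-\bb^o\|\le\delta\big\}.
\]

\begin{theorem}\label{thm:proj}
Let $P_n$ be concave penalties satisfying \emph{(C1)} and \emph{(C2)}, and fix $\delta>0$. With probability tending to one, every point of $D_n(\delta)$ has support $\AM$ and
\[
F_n(\bar\bb)<F_n(\bb)\quad\text{for all }\bb\notin D_n(\delta),
\]
where $\bar\bb$ is the point of $D_n(\delta)$ nearest to $\bb$. Consequently, $\Pr(\tilde\AM_n=\AM)\to1$ and $\sqrt n(\tilde\bb_n-\bb^o)\overset{p}{\longrightarrow}\zero$.
\end{theorem}

The projection pulls the active block toward $\bb^o$ and erases the inactive block. In the active block, (C2) ensures that the loss falls by more than the penalty can rise. In the inactive block, (C1) ensures that the penalty falls by more than the loss can rise.

\paragraph{Remark 1} Theorem~\ref{thm:proj} and its proof are unchanged if the rows of $\bX$ depend on $n$, as they do after centering. Conclusion (2) then holds exactly when it holds for $\bb^o$. This is the case if the errors are Gaussian or $\max_i\|\bx_i\|^2=o(n)$, and more generally whenever $n^{-1/2}\sum_i\bx_i\epsilon_i$ has the normal limit used in the original proof.

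\paragraph{Remark 2} \citet{ZZ13} has a companion theorem for $\alpha_n\to0$, which also follows from one comparison. In that case \eqref{eq:bern} is Lipschitz with constant $L_n=\eta_n\alpha_n/\Phi(\alpha_n)\sim\eta_n$. If $\hat\bb$ is the full least squares estimator, then $F_n(\tilde\bb_n)\le F_n(\hat\bb)$ gives $\kappa n\|\tilde\bb_n-\hat\bb\|^2\le\sqrt p\,L_n\|\tilde\bb_n-\hat\bb\|$. Thus $\tilde\bb_n$ is consistent if $\eta_n=O(\sqrt n)$, and it has the same limit law as $\hat\bb$ if $\eta_n=o(\sqrt n)$.

\subsection{Examples and Necessity of the Conditions}

Table~\ref{tab:ex} lists the four Bernstein penalties of \citet{ZZ13}, together with three other familiar penalties covered by the same proof.

\begin{table}[!ht]
\centering
\caption{Penalties satisfying (C1) and (C2). In the first four rows, $\gamma_1,\gamma_2\in(0,1]$.}\label{tab:ex}
\smallskip
\begin{tabular}{lll}
\hline
 & Penalty & Tuning\\ \hline
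KEP & $\Phi(s)=\sqrt{2s+1}-1$ & $\gamma_1<1$, $\gamma_1+\gamma_2/2>1$\\
LOG & $\Phi(s)=\log(1+s)$ & $\gamma_1+\gamma_2>1$\\
LFR & $\Phi(s)=2s/(s+2)$ & $\gamma_1+\gamma_2>1$\\
EXP & $\Phi(s)=1-e^{-s}$ & $\gamma_1+\gamma_2>1$\\
Bridge & $P_n(t)=\eta_nt^q$, $0<q<1$ & $\eta_n/n^{q/2}\to\infty$, $\eta_n=o(\sqrt n)$\\
$\ell_0$ & $P_n(t)=\eta_n\mathrm{I}(t>0)$ & $\eta_n\to\infty$, $\eta_n=o(n)$\\
MCP & $P_n(t)=n\int_0^t(\tau_n-s/c)_+\,ds$, $c>0$ & $\sqrt n\,\tau_n\to\infty$, $\tau_n\to0$\\ \hline
\end{tabular}
\end{table}

The next result is not needed for Theorem~\ref{thm:main}. It shows that the projection argument reaches every sequence of concave penalties for which an oracle theorem holds under (i) and (ii).

\begin{proposition}\label{pro:nec}
Let $p\ge2$ and $\bC_n=\mathbf{I}_p$ for $n\ge p$, and let the errors be Gaussian with $\sigma>0$. Let $P_n$ be concave penalties. If conclusions \emph{(1)} and \emph{(2)} of Theorem~\ref{thm:main} hold for every $\bb^*=(a,0,\ldots,0)^T$ with $a>0$, then \emph{(C1)} and \emph{(C2)} hold.
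\end{proposition}

\section{Conclusion}
\label{sec:con}

We have derived the oracle property of Bernstein penalties, over the full range of parameters in the original theorem, from a comparison between a vector and its projection onto a disc. Of the infinitely many sign conditions on the derivatives of a Bernstein function, the proof uses only monotonicity and concavity. In fixed dimension, the oracle property of a concave penalty is decided by the growth conditions (C1) and (C2).

\appendix

\section{Elementary Results on Concave Penalties}
\label{app:lem}

\begin{lemma}\label{lem:conc}
Let $P$ be a concave penalty, and let $s>0$ and $t\ge0$. Then
\begin{enumerate}
\item[\emph{(a)}] $\min(t,1)P(s)\le P(ts)\le\max(t,1)P(s)$ and $sP'(s)\le P(s)$;
\item[\emph{(b)}] $P(s)-P(t)\le P'(a)|s-t|+P(a)(s-t)^2/a^2$ whenever $0<2a\le s$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) holds because $P(s)$ is nondecreasing and $P(s)/s$ is nonincreasing. For (b), note that $P$ is Lipschitz on $[a,\infty)$ with constant $P'(a)$. This settles the case $t\ge a$. If $t<a$, then $P(s)-P(t)\le P(s)\le P(a)+P'(a)(s-t)$ and $s-t\ge a$.
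\end{proof}

\section{The Proof of Theorem~\ref{thm:proj}}
\label{app:proj}

\begin{proof}
The vector $\bz=n^{-1/2}\sum_i\bx_i\epsilon_i$ has mean zero and covariance $\sigma^2\bC_n$, so it is $O_p(1)$. Hence so are
\begin{equation}\label{eq:ols}
\sqrt n(\bb_1^o-\bb_1^*)=\bC_{n,11}^{-1}\bz_1
\quad\text{and}\quad
\bw\triangleq\frac{\bX^T(\by-\bX\bb^o)}{\sqrt n}=\bz-\bC_n\sqrt n(\bb^o-\bb^*).
\end{equation}
Moreover, $\bw_1=\zero$. Fix $a>0$ such that $|b_j^*|>2a$ for all $j\in\AM$, and put $m=P_n(1/\sqrt n)$ and $M=2K\delta+2\|\bw\|$. By \eqref{eq:ols} and (C1), with probability tending to one,
\begin{equation}\label{eq:event}
|b_j|\ge2a\ \text{ for all }\bb\in D_n(\delta),\ j\in\AM,
\qquad\text{and}\qquad m>\max\{M,\ M^2/(4\kappa)\}.
\end{equation}
We work on this event. In particular, every point of $D_n(\delta)$ has support $\AM$.

Given $\bb\in\RB^p$, write
\[
\bar\bb=\bb^o+\bv/\sqrt n,\qquad \bb=\bar\bb+\bd/\sqrt n,\qquad t_1=\|\bd_1\|,\quad t_2=\|\bd_2\|.
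\]
Then $\bv_2=\zero$ and $\|\bv\|\le\delta$. Projection onto a ball is radial, so $\bd_1=(t_1/\delta)\bv_1$, with $\|\bv\|=\delta$ whenever $t_1>0$. Therefore $\bv^T\bC_n\bd\ge\kappa\delta t_1-K\delta t_2$, and
\begin{align}
\|\by-\bX\bb\|^2-\|\by-\bX\bar\bb\|^2
&=\bd^T\bC_n\bd+2\bv^T\bC_n\bd-2\bw_2^T\bd_2\nonumber\\
&\ge\kappa(t_1^2+t_2^2)+2\kappa\delta t_1-Mt_2.\label{eq:loss}
\end{align}
For $j\in\AM$, apply Lemma~\ref{lem:conc}(b) with $s=|\bar b_j|$ and $t=|b_j|$, noting that $|s-t|\le|d_j|/\sqrt n$. For $j\notin\AM$, we have $\bar b_j=0$, and Lemma~\ref{lem:conc}(a) gives $P_n(|b_j|)\ge m\min(|d_j|,1)$. Since $\sum_{j\in\AM}|d_j|\le\sqrt r\,t_1$ and $\sum_{j\notin\AM}\min(|d_j|,1)\ge\min(t_2,1)$, adding these bounds to \eqref{eq:loss} yields
\begin{align*}
F_n(\bb)-F_n(\bar\bb)\ \ge\ &\Big(\kappa-\frac{P_n(a)}{a^2n}\Big)t_1^2+\Big(2\kappa\delta-\frac{\sqrt r\,P_n'(a)}{\sqrt n}\Big)t_1\\
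&+\big[\kappa t_2^2-Mt_2+m\min(t_2,1)\big].
\end{align*}
By (C2), the two deterministic coefficients in parentheses are positive for large $n$. The square bracket is at least $(m-M)t_2$ if $t_2\le1$, and at least $m-M^2/(4\kappa)$ if $t_2>1$. By \eqref{eq:event}, the right-hand side is therefore positive unless $t_1=t_2=0$, that is, unless $\bb\in D_n(\delta)$.

Thus, with probability tending to one, all global minimizers lie in $D_n(\delta)$. As $\delta>0$ is arbitrary, the last assertion follows.
\end{proof}

\section{The Proof of Theorem~\ref{thm:main}}
\label{app:main}

\begin{proof}
We first check (C1). For some constant $c$, we have $\Phi'(t)\le ct^{\gamma-1}\le cs^\gamma/t$ whenever $1\le t\le s$. Integration gives $\Phi(s)=O(s^\gamma\log s)$ as $s\to\infty$. By Lemma~\ref{lem:conc}(a) and $\gamma_2\le1$, there is $c'>0$ such that for large $n$,
\[
P_n(1/\sqrt n)\ge\frac{\eta_n\Phi(1)\min(\alpha_n/\sqrt n,1)}{\Phi(\alpha_n)}
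\ge c'\,\frac{n^{(\gamma_1+\gamma_2-1-\gamma\gamma_2)/2}}{\log n}\to\infty.
\]

Next we check (C2). Let $h(s)=s\Phi'(s)/\Phi(s)$. Lemma~\ref{lem:conc}(a) gives $0\le h\le1$ and $P_n(a)\le\max(a,1)\eta_n=o(n)$. Moreover,
\[
P_n'(a)=\frac{P_n(a)}{a}\,h(\alpha_na)=O(n^{\gamma_1/2})\,h(\alpha_na).
\]
This is $o(\sqrt n)$ if $\gamma_1<1$. If $\gamma_1=1$, then $\gamma=0$ and $s\Phi'(s)\to c_0$. When $c_0=0$, we have $h(s)\to0$ because $\Phi(s)\ge\Phi(1)>0$ for $s\ge1$. When $c_0>0$, we have $h(s)\to0$ because $\Phi(s)\sim c_0\log s\to\infty$. So (C2) holds in every case.

Theorem~\ref{thm:proj} now gives (1). Together with \eqref{eq:ols}, it also gives
\[
\sqrt n(\tilde\bb_{n1}-\bb_1^*)=\bC_{n,11}^{-1}\bz_1+o_p(1).
\]
The Lindeberg--Feller theorem for weighted sums of i.i.d.\ errors states that $\bz\overset{d}{\to}N(\zero,\sigma^2\bC)$ if $\bC_n\to\bC$ and $\max_{i\le n}\|\bx_i\|^2/n\to0$ \citep[Proposition~2.27 and Example~2.28]{vdV98}. The latter condition follows from
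\[
\|\bx_n\|^2/n=\operatorname{tr}\bC_n-(1-1/n)\operatorname{tr}\bC_{n-1}\to0.
\]
Slutsky's theorem then gives (2).
\end{proof}

\section{The Proof of Proposition~\ref{pro:nec}}

\begin{proof}
The objective separates, and the coordinate $\tilde b_{nj}$ minimizes $n(t-Z_j)^2+P_n(|t|)$ over $t$, where $Z_j=(\bX^T\by)_j/n\sim N(b_j^*,\sigma^2/n)$.

Fix $L>0$. The event $\{\sqrt nZ_p\ge L\}$ has a positive probability that does not depend on $n$. By (1), it meets the event $\{\tilde b_{np}=0\}$ for all large $n$. Comparing $t=0$ with $t=1/\sqrt n$ on the intersection gives $P_n(1/\sqrt n)\ge2L-1$. This proves (C1).

By (2), both $\tilde b_{n1}$ and $Z_1$ lie in $(a/2,2a)$ with probability tending to one. On this event, comparison with $t=0$ gives $P_n(a/2)\le nZ_1^2\le4na^2$. For fixed $s\ge a/2$, Lemma~\ref{lem:conc}(a) then gives $\limsup_nP_n(s)/n\le8as$. Letting $a\downarrow0$ shows that $P_n(s)=o(n)$ for every $s>0$.

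On the same event, the left derivative of the scalar objective at $\tilde b_{n1}$ is nonpositive, so $2n(Z_1-\tilde b_{n1})\ge P_n'(2a)$ by concavity. With $\theta_n=P_n'(2a)/(2\sqrt n)\ge0$, it follows from (2) that
\[
\Pr\big(\sqrt n(Z_1-a)\le\theta_n\big)\le\Pr(\tilde b_{n1}\le a)+o(1)\to1/2.
\]
Since $\sqrt n(Z_1-a)\sim N(0,\sigma^2)$, we obtain $\theta_n\to0$. As $a>0$ is arbitrary, this proves (C2).
\end{proof}

\begin{thebibliography}{99}

\bibitem[Armagan et~al.(2013)]{ADL13}
A.~Armagan, D.~B. Dunson and J.~Lee (2013). Generalized double Pareto shrinkage. \emph{Statistica Sinica} 23, 119--143.

\bibitem[Clarke(1983)]{Cla83}
F.~H. Clarke (1983). \emph{Optimization and Nonsmooth Analysis}. Wiley.

\bibitem[Fan and Li(2001)]{FL01}
J.~Fan and R.~Li (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. \emph{Journal of the American Statistical Association} 96, 1348--1360.

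\bibitem[Ghosh et~al.(2026)]{GGG26}
S.~Ghosh, S.~Gupta and S.~Ghosh (2026). L-PASSO: Adaptive log-penalized variable selector, with sparse selection and robustness to the pilot estimator. arXiv:2610.38092.

\bibitem[Hjort and Pollard(1993)]{HP93}
N.~L. Hjort and D.~Pollard (1993). Asymptotics for minimisers of convex processes. Technical report; arXiv:1107.3806.

\bibitem[Huang et~al.(2008)]{HHM08}
J.~Huang, J.~L. Horowitz and S.~Ma (2008). Asymptotic properties of bridge estimators in sparse high-dimensional regression models. \emph{The Annals of Statistics} 36, 587--613.

\bibitem[Kim et~al.(2008)]{KCO08}
Y.~Kim, H.~Choi and H.-S. Oh (2008). Smoothly clipped absolute deviation on high dimensions. \emph{Journal of the American Statistical Association} 103, 1665--1673.

\bibitem[Knight and Fu(2000)]{KF00}
K.~Knight and W.~Fu (2000). Asymptotics for lasso-type estimators. \emph{The Annals of Statistics} 28, 1356--1378.

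\bibitem[Schilling et~al.(2010)]{SSV10}
R.~L. Schilling, R.~Song and Z.~Vondra\v{c}ek (2010). \emph{Bernstein Functions: Theory and Applications}. De Gruyter.

\bibitem[Tibshirani(1996)]{Tib96}
R.~Tibshirani (1996). Regression shrinkage and selection via the lasso. \emph{Journal of the Royal Statistical Society, Series B} 58, 267--288.

\bibitem[van~der Vaart(1998)]{vdV98}
A.~W. van~der Vaart (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

\bibitem[Y\"uzba\c{s}{\i}(2026)]{Yuz26}
B.~Y\"uzba\c{s}{\i} (2026). The Lambert penalty: Logarithmic shrinkage for sparse regression. arXiv:2610.09627.

\bibitem[C.-H. Zhang(2010)]{CHZ10}
C.-H. Zhang (2010). Nearly unbiased variable selection under minimax concave penalty. \emph{The Annals of Statistics} 38, 894--942.

\bibitem[Zhang and Zhang(2012)]{ZhZh12}
C.-H. Zhang and T.~Zhang (2012). A general theory of concave regularization for high-dimensional sparse estimation problems. \emph{Statistical Science} 27, 576--593.

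\bibitem[Z.~Zhang(2013)]{ZZ13}
Z.~Zhang (2013). The Bernstein function: A unifying framework of nonconvex penalization in sparse estimation. arXiv:1312.4719.

\bibitem[Z.~Zhang(2015)]{ZZ15}
Z.~Zhang (2015). Nonconvex penalization in sparse estimation: An approach based on the Bernstein function. arXiv:1510.08633.

\bibitem[Zou(2006)]{Zou06}
H.~Zou (2006). The adaptive lasso and its oracle properties. \emph{Journal of the American Statistical Association} 101, 1418--1429.

\end{thebibliography}

\end{document}
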